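\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[mathscr]{euscript}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lopt}{\mathcal{L}^{\rm opt}}
\newcommand{\fopt}{f^{\rm opt}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\gee}{\mathcal{G}}
\newcommand{\gsp}{\mathcal{G}^{\rm sp}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\sdist}{\mathscr{S}}
\newcommand{\SL}{S_{\rm L}}
\newcommand{\SU}{S_{\rm U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Worst-Case Optimal Bounded Tolls Without Population Information:\\
Trip Tolls on All Networks, Link Tolls on Series-Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does a toll designer lose by knowing nothing about how users trade time against money? We study this question in non-atomic routing games where the designer knows the network and its demands, a toll may not exceed a fixed multiple of the travel time, and latencies come from a standard class, such as bounded-degree polynomials with nonnegative coefficients. In the worst case over networks, nothing is lost in two settings: on arbitrary networks when whole trips are priced as a function of the current flow, and on series-parallel networks when each link is priced as a function of its own flow. In each setting we give an explicit toll that uses no population information. For every distribution of price sensitivities, it comes arbitrarily close to the worst-case price of anarchy of the best fully informed toll, which we compute exactly. When the uncertainty is an interval of sensitivities, the informed and uninformed guarantees in these settings agree on each individual network. Population information cannot replace network information in the same way. For affine latencies and any known heterogeneous population, every bounded network-agnostic mechanism has price of anarchy bounded away from one on general networks.
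\end{abstract}

\section{Introduction}
Self-interested routing wastes time, and the \emph{price of anarchy} measures how much~\cite{RT}. Tolls can remove the waste, but their effect depends on each user's price sensitivity. A designer who knows both the network and the sensitivities can induce an optimal flow~\cite{CDR,FJM,KK}. A designer who knows neither can approach one by letting the tolls grow without bound~\cite{BM18}. When tolls must stay bounded, it is natural to ask which knowledge the designer really needs.

Ferguson, Brown, and Marden~\cite{FBM19} posed this question by comparing knowledge of the network with knowledge of the mean sensitivity. For scaled marginal-cost tolls on two parallel links with affine latencies, they found that each is useful and that the network is worth more in the worst case. They left open what happens on richer networks, and what form an optimal network-aware mechanism takes.

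We address both questions for tolls capped at a multiple of the travel time. In two settings, we show that a designer who knows the network can match the worst-case guarantee of a designer who knows everything. The first setting allows all multicommodity networks and prices whole trips. The second allows series-parallel networks and prices each link by its own flow, as in~\cite{FBM19}. In each, one toll does this for all populations at once, up to an arbitrarily small error. Thus neither the support of the sensitivities, nor their mean, nor their entire distribution helps to design a toll with a better worst-case guarantee. The guarantee itself does depend on the population, and we give a formula for it.

The closest earlier work concerns bounded tolls for a known population. Bonifaci, Salek, and Sch\"afer~\cite{BSS} gave tight bounds for proportional caps and homogeneous users; see also~\cite{FBM22}. Fotakis, Kalimeris, and Lianeas~\cite{FKL} treated homogeneous users on series-parallel networks, and heterogeneous users on parallel links with a bound governed by the lowest sensitivity. The function $\beta$ below comes from these works, which build on the variational argument of~\cite{CSS}. Computing optimal restricted link tolls for heterogeneous users is NP-hard~\cite{JKS}. Bounds that depend on a whole distribution are known for altruistic users on parallel links~\cite{CKKS}, and for adversarial path deviations on series-parallel networks~\cite{KS}. The latter work compares with the untolled Nash flow, and its sorting argument is close to our Lemma~\ref{lem:hinge}.

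Our tolls also have precedents. Steep charges are used to suppress differences in sensitivity in~\cite{BM18}, tolls arise as prices of capacity constraints in~\cite{FJM}, step-shaped charges appear in~\cite{CMP,WYC}, and path-based pricing is studied in~\cite{ZALY}. What is new here, to our knowledge, is the exact optimal guarantee for an arbitrary distribution, and the fact that it can be reached without knowing that distribution.

\section{Model and Performance Metrics}

\subsection{Routing Game}
Fix a class $\FF$ of \emph{latency functions} $\ell:[0,\infty)\to[0,\infty)$. Throughout, we assume that:
\begin{itemize}
\item each $\ell\in\FF$ is nondecreasing and continuously differentiable, and $f\ell(f)$ is convex;
\item for some finite $d$, we have $f\ell'(f)\le d\,\ell(f)$ for all $\ell\in\FF$ and $f\ge0$;
\item $\FF$ contains all nonnegative constants and at least one nonconstant function.
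\end{itemize}
Polynomials of degree at most $d$ with nonnegative coefficients form such a class. The case $d=1$ is the \emph{affine} class.

A \emph{network} $G$ consists of a finite directed graph, a latency function $\ell_e\in\FF$ on each link, and distinct origin-destination pairs $i$ with demands $r_i>0$ and nonempty sets of simple paths $\mathcal P_i$. A feasible flow $f$ splits each $r_i$ over $\mathcal P_i$. With $f_e$ the load on link $e$, the path latency and the \emph{total latency} are
\[
\ell_P(f)=\sum_{e\in P}\ell_e(f_e),\qquad \LL(f)=\sum_e f_e\ell_e(f_e).
\]
An optimal flow is denoted $\fopt$, and we assume $\Lopt=\LL(\fopt)>0$. Let $\gee$ be the family of all networks. Let $\gsp$ consist of those with one origin-destination pair whose graph is built from single links by series and parallel composition.

A \emph{sensitivity distribution} is a nondecreasing, left-continuous function $s:(0,1]\to(0,\infty)$. A \emph{population} assigns a distribution $s_i$ to each pair $i$. Given tolls $\tau_P$, user $x\in(0,1]$ of pair $i$ has cost $\ell_P(f)+s_i(x)\tau_P(f)$ on path $P$. A \emph{Nash flow} is the flow of a measurable assignment $x\mapsto P(x)$ in which every user takes a path of least cost. One exists whenever the tolls are continuous~\cite{MC}.

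\subsection{Taxation Mechanisms \& Performance Metrics}
Fix a \emph{cap} $\kappa\in(0,\infty)$. We consider two instruments, neither of which distinguishes among users on the same path.
\begin{itemize}
\item A \emph{trip toll} consists of continuous functions $\tau_P(f)$ of the feasible flow, with $0\le\tau_P(f)\le\kappa\ell_P(f)$.
\item A \emph{link toll} is a trip toll of the form $\tau_P(f)=\sum_{e\in P}\tau_e(f_e)$, with $\tau_e$ continuous and $0\le\tau_e\le\kappa\ell_e$.
\end{itemize}
A \emph{network-agnostic} mechanism $T$ is a rule that gives a trip toll on every network, in which $\tau_P$ depends only on the list of latency functions and loads along $P$. This includes the network-agnostic mechanisms of~\cite{FBM19} that respect the cap.

Let $\poa(G,s,\tau)$ be the supremum of $\LL(f)/\Lopt$ over Nash flows. It is often easier to work with the \emph{loss}
\[
\Lambda(f)=1-\Lopt/\LL(f).
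\]
Prior knowledge about the users is described by an arbitrary nonempty set $\sdist$ of distributions. For a population, $s\in\sdist$ means that every $s_i$ lies in $\sdist$. For a family $\mathcal H$ of networks, define
\begin{align*}
\poa^{\rm net}(\mathcal H,\sdist)&=\sup_{G\in\mathcal H}\ \inf_\tau\ \sup_{s\in\sdist}\ \poa(G,s,\tau),\\
\poa^{\rm full}(\mathcal H,\sdist)&=\sup_{G\in\mathcal H}\ \sup_{s\in\sdist}\ \inf_\tau\ \poa(G,s,\tau),\\
\poa^{\rm pop}(\mathcal H,\sdist)&=\sup_{s\in\sdist}\ \inf_T\ \sup_{G\in\mathcal H}\ \poa(G,s,T).
\end{align*}
These are the guarantees of a designer who is told the network, both the network and the population, or the population alone. In the last, all pairs share the distribution $s$. A subscript ``trip'' or ``link'' gives the range of $\tau$. Clearly $\poa^{\rm full}\le\poa^{\rm net}$ for either instrument, and trip tolls do at least as well as link tolls.

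The latency class enters through the function
\begin{equation}\label{eq:beta}
\beta(\gamma)=\sup\frac{y\big(\ell(f)-\ell(y)\big)-\gamma(f-y)\ell(f)}{f\ell(f)},\qquad\gamma\ge0,
\end{equation}
where the supremum is over $\ell\in\FF$ and $0\le y\le f$ with $f\ell(f)>0$. Rearranging,
\begin{equation}\label{eq:betaineq}
f\ell(f)-y\ell(y)\le(1+\gamma)(f-y)\ell(f)+\beta(\gamma)f\ell(f)\qquad(0\le y\le f).
\end{equation}
As a supremum of affine functions with slopes in $[-1,0]$, the function $\beta$ is convex, continuous, and nonincreasing. It is nonnegative, and $\beta(0)>0$. Convexity of $f\ell(f)$ gives $y(\ell(f)-\ell(y))\le\min\{y,d(f-y)\}\,\ell(f)$, so $\beta(0)\le d/(d+1)$ and $\beta(d)=0$. Hence $\beta$ decreases strictly until its first zero. For the affine class, $\beta(\gamma)=(1-\gamma)_+^2/4$.

\subsection{Optimal Tolling \& Our Contributions}
Two statistics of $\sdist$ determine the optimal guarantees. Call $\gamma\in[0,d]$ \emph{admissible} if
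\begin{equation}\label{eq:adm}
z\big(\gamma-\kappa s(z)\big)\le\beta(\gamma)(1-z)\big(1+\kappa s(z)\big)\qquad\text{for all }s\in\sdist,\ z\in(0,1].
\end{equation}
The left side increases with $\gamma$ and the right side does not, so the admissible values form an interval $[0,\gamma^*(\sdist)]$. The second statistic is
\begin{equation}\label{eq:eta}
\eta(\sdist)=\sup_{s\in\sdist}\ \sup_{z\in(0,1]}\ \frac{z\,\beta(\kappa s(z))}{1+(1-z)\kappa s(z)}.
\end{equation}
Figure~\ref{fig:table} summarizes the results.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|}
\hline
& network only & network and population & population only\\
\hline
all networks, trip tolls & $1/(1-\beta(\gamma^*))$ & $1/(1-\beta(\gamma^*))$ & $\ge1/(1-\beta(\gamma^*))$\\
\hline
series-parallel, link tolls & $1/(1-\eta)$ & $1/(1-\eta)$ & $\ge1/(1-\eta)$\\
\hline
\end{tabular}
\caption{Optimal worst-case price of anarchy under the cap $\kappa$, according to what the designer is told. The entries hold for every set $\sdist$ of distributions. The inequality in the first row can be strict.}
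\label{fig:table}
\end{figure}

\smallskip\noindent\textbf{\textit{Network-aware, all networks:}} Theorem~\ref{thm:trip} gives the two equalities in the first row. The toll charges a trip steeply for its excess truncated marginal cost, up to the cap.

\smallskip\noindent\textbf{\textit{Network-aware, series-parallel networks:}} Theorem~\ref{thm:link} gives those in the second row. Each link is free up to its optimal load and charges the cap just above it.

\smallskip\noindent\textbf{\textit{Network-aware, a fixed network:}} Theorem~\ref{thm:fixed} removes the worst case over networks from both settings when only an interval of sensitivities is known.

\smallskip\noindent\textbf{\textit{Network-agnostic, population-aware:}} Theorem~\ref{thm:pop} gives the last column, with a strict separation for affine latencies on general networks.

\smallskip
For a concrete comparison, take affine latencies and sensitivities in $[1,10]$. The network-aware tolls of~\cite{FBM19} respect the cap $\kappa=1$. Their reported guarantees on two links are $1.09$ without the mean and $1.0494$ with it. Under the same cap, the first two columns of Figure~\ref{fig:table} equal $1$.

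All optimal values here are infima. Our tolls approach them by becoming steeper, while always staying below the cap.

\section{Main Results}
Replacing $s$ by $\kappa s$ and $\tau$ by $\tau/\kappa$ leaves every user's cost unchanged. The theorems and the corollary are stated for general $\kappa$, but \emph{in all lemmas, propositions, and proofs we take $\kappa=1$}. When a Nash flow is fixed, $\ell_e,\ell_P,\tau_e,\tau_P$ denote values at that flow.

\subsection{Network-aware, all networks}

\begin{theorem}\label{thm:trip}
For every set $\sdist$ of distributions,
\[
\poa^{\rm net}_{\rm trip}(\gee,\sdist)=\poa^{\rm full}_{\rm trip}(\gee,\sdist)=\frac1{1-\beta(\gamma^*(\sdist))}.
\]
Moreover, for each $G\in\gee$ and $\varepsilon>0$ there is one trip toll, depending only on $G,\FF,\kappa,\varepsilon$, with the following property. For every $\sdist$ and every population $s\in\sdist$, every Nash flow satisfies $\Lambda(f)\le\beta(\gamma^*(\sdist))+2\varepsilon$.
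\end{theorem}

We first describe how heterogeneous users sort themselves under any capped toll. We then analyze a toll with one parameter $\gamma$, and exhibit networks on which no toll does better. Finally, we let the observed flow choose $\gamma$.

\begin{lemma}\label{lem:hinge}
Fix a trip toll, a Nash flow, and a pair $i$ with distribution $s$. Let $S=s(1)$, $\phi(u)=\min_{P\in\mathcal P_i}(\ell_P+u\tau_P)$, and $\ell_0=\phi(0)$. There are finitely many distinct $u_j\in(0,S]$ and weights $w_j>0$ with the following properties.
\begin{enumerate}
\item[(a)] $\phi(u)=\ell_0+\sum_jw_j\min\{u,u_j\}$ on $[0,S]$, and $\sum_jw_j\le\ell_0$.
\item[(b)] There are measurable $\theta_j(x)\in[0,1]$, equal to $1$ if $u_j>s(x)$ and to $0$ if $u_j<s(x)$, such that
\[
\tau_{P(x)}=\sum_jw_j\theta_j(x),\qquad\ell_{P(x)}=\ell_0+\sum_jw_j\big(1-\theta_j(x)\big)u_j.
\]
\item[(c)] Let $m_j=\int_0^1\theta_j(x)\,dx$. If $m_j>0$, then $s(m_j)\le u_j$. The average latency of the pair is
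\[
\bar\ell=\ell_0+\sum_jw_j(1-m_j)u_j.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\phi$ is concave, nondecreasing, and piecewise linear. Let the $u_j$ be its kinks in $(0,S)$, with $w_j$ the drop in slope. Add the point $S$ with weight $\phi'(S-)$ if that slope is positive. This gives the formula in (a). Applying the cap to a fastest path gives $\phi(u)\le(1+u)\ell_0$, so $\sum_jw_j=\phi'(0+)\le\ell_0$.

The line $u\mapsto\ell_{P(x)}+u\tau_{P(x)}$ has nonnegative slope and touches $\phi$ from above at $s(x)>0$. Therefore
\[
\sum_{u_j>s(x)}w_j\le\tau_{P(x)}\le\sum_{u_j\ge s(x)}w_j,
\]
which determines the $\theta_j(x)$. The second formula in (b) follows from $\ell_{P(x)}=\phi(s(x))-s(x)\tau_{P(x)}$.

Finally, $\theta_j$ vanishes outside $\{x:s(x)\le u_j\}$. By left-continuity, this set is empty or an interval $(0,z]$, and in the latter case $m_j\le z$. This proves the first claim in (c). The second follows by integrating (b).
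\end{proof}

For $\gamma,\varepsilon>0$, define the truncated marginal costs
\[
c_e=\ell_e(f_e)+\min\{f_e\ell_e'(f_e),\,\gamma\ell_e(f_e)\},\qquad c_P=\sum_{e\in P}c_e,\qquad c_i^*=\min_{P\in\mathcal P_i}c_P,
\]
and the trip toll
\begin{equation}\label{eq:trip}
\tau_P(f)=\kappa\min\Big\{\ell_P(f),\ \frac{1+\gamma}{\varepsilon\gamma}\,(c_P-c_i^*)\Big\},\qquad P\in\mathcal P_i.
\end{equation}
Under this toll, each user either nearly minimizes $c_P$ or pays the cap and takes a fastest path. Condition~\eqref{eq:adm} ensures that the first group compensates for the second.

\begin{proposition}\label{prop:upper}
Let $f$ be a Nash flow for a population in $\sdist$, and suppose the tolls at $f$ take the values~\eqref{eq:trip}. If $\gamma$ is admissible or $\gamma\le\varepsilon$, then $\Lambda(f)\le\beta(\gamma)+\varepsilon$.
\end{proposition}
\begin{proof}
Write $\beta=\beta(\gamma)$ and $c_e=\ell_e+\gamma a_e$, so that $0\le a_e\le\ell_e$. Let $a_P=\sum_{e\in P}a_e$. We claim that
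\begin{equation}\label{eq:edge}
y\,\ell_e(y)\ge c_ey-(\gamma+\beta)a_ef_e\qquad\text{for all }y\ge0.
\end{equation}
If $f_e\ell_e'(f_e)\le\gamma\ell_e$, then $c_ey-\gamma a_ef_e$ is the tangent to the convex function $y\ell_e(y)$ at $f_e$, and~\eqref{eq:edge} follows. Otherwise $a_e=\ell_e$. For $y\le f_e$, the claim is then~\eqref{eq:betaineq}. For $y>f_e$, it follows from the tangent at $f_e$, whose slope exceeds $c_e$.

Sum~\eqref{eq:edge} with $y=\fopt_e$, and use $\sum_ec_e\fopt_e\ge\sum_ir_ic_i^*$. This gives
\[
(1-\beta)\LL(f)-\Lopt\le\sum_ir_i\int_0^1\Delta_i(x)\,dx,\qquad
\Delta_i(x)=(c_P-c_i^*)-\beta(\ell_P-a_P),
\]
where $P=P(x)$. Fix a pair and drop the index $i$. In the notation of Lemma~\ref{lem:hinge}, it suffices to prove $\int\Delta\le\varepsilon\bar\ell$.

Call a user \emph{capped} if $\tau_P=\ell_P$, and let $m$ be the fraction of capped users. Every other user has
\begin{equation}\label{eq:uncapped}
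c_P-c^*\le\frac{\varepsilon\gamma}{1+\gamma}\,\ell_P,
\end{equation}
and hence $\Delta\le\varepsilon\ell_P$. We may thus assume $m>0$. For a capped user, Lemma~\ref{lem:hinge} gives
\[
\ell_P=\tau_P=\sum_jw_j\theta_j\le\sum_jw_j\le\ell_0\le\ell_P.
\]
Equality holds throughout. So $\ell_P=\ell_0=\sum_jw_j$ and every $\theta_j$ equals $1$, which implies $m_j\ge m$ for all $j$. A capped user therefore has
\[
\Delta\le c_P-c^*\le D:=(1+\gamma)\ell_0-c^*,
\]
and in particular $D\ge0$. If $\gamma\le\varepsilon$, then $c^*\ge\ell_0$ gives $D\le\varepsilon\ell_0$, and we are done.

Now let $\gamma$ be admissible. Every user satisfies the identity
\[
\gamma\Delta=(\gamma+\beta)(c_P-c^*)-\beta D-\beta(1+\gamma)(\ell_P-\ell_0).
\]
For uncapped users, combine it with~\eqref{eq:uncapped} and $\beta\le1$. For capped users, use $\Delta\le D$ and $\ell_P=\ell_0$. With $h=\gamma m-\beta(1-m)$, integration gives
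\[
\gamma\int\Delta\le\varepsilon\gamma\bar\ell+hD-\beta(1+\gamma)\sum_jw_j(1-m_j)u_j.
\]
This finishes the proof if $h\le0$, so let $h>0$. A path attaining $c^*$ is toll-free and has latency at most $c^*$. Hence $c^*\ge\phi(S)=\ell_0+\sum_jw_ju_j$, and $D\le\sum_jw_j(\gamma-u_j)$. It remains to check that, for each $j$,
\[
h(\gamma-u_j)\le\beta(1+\gamma)(1-m_j)u_j.
\]
This is clear if $u_j\ge\gamma$. Otherwise, \eqref{eq:adm} at $z=m_j$ and $s(m_j)\le u_j$ give $m_j(\gamma-u_j)\le\beta(1-m_j)(1+u_j)$. Since $m\le m_j$,
\begin{align*}
h(\gamma-u_j)&\le\gamma m_j(\gamma-u_j)-\beta(1-m_j)(\gamma-u_j)\\
&\le\beta(1-m_j)\big[\gamma(1+u_j)-(\gamma-u_j)\big]=\beta(1+\gamma)(1-m_j)u_j.\qedhere
\end{align*}
\end{proof}

The lower bound uses Pigou's two-link network with added traffic that has no choice of route. The network has vertices $1,2,3$. Link $(1,2)$ has latency $0$, link $(2,3)$ has latency $\ell\in\FF$, and link $(1,3)$ has constant latency $b$. Demand $r$ travels from $1$ to $3$, and demand $r'\ge0$ travels from $2$ to $3$; a pair with zero demand is omitted. Both pairs have distribution $s$. When link $(2,3)$ carries load $g$, the total latency is
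\[
C(g)=g\ell(g)+(r+r'-g)b.
\]

\begin{lemma}\label{lem:lower}
Let $z\in(0,1]$, $g_0=r'+zr$, and $b=(1+s(z))\ell(g_0)>0$. Suppose that $C(y)<C(g_0)$ for some $y\in[r',g_0)$. Then under every trip toll, every Nash flow has $\Lambda\ge1-C(y)/C(g_0)$.
\end{lemma}
\begin{proof}
Since $\ell(g)/g^d$ is nonincreasing and $\ell(g_0)>0$, the function $\ell$ is positive on $(0,\infty)$, so $\Lopt>0$. The function $C$ is convex, so $C'(g_0)>0$ and $C$ increases beyond $g_0$. Because $b\ge\ell(g_0)$, this also forces $\ell'(g_0)>0$.

Suppose a Nash flow had load $g<g_0$. Every user $x\le z$ starting at vertex $1$ would have cost at most $(1+s(z))\ell(g)<b$ on the route through vertex $2$, and would take that route. This gives $g\ge g_0$, a contradiction. So every Nash flow has total latency at least $C(g_0)$, while $\Lopt\le C(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trip}]
For the upper bound, use~\eqref{eq:trip} with the flow-dependent parameter
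\[
\gamma(f)=\min\big\{\gamma\ge\varepsilon:\ \beta(\gamma)\le(\Lambda(f)-2\varepsilon)_+\big\}.
\]
This is continuous in $f$, because $\beta$ is continuous and decreases strictly until it reaches zero. The resulting trip toll makes no reference to the population.

Let $f$ be a Nash flow for a population in $\sdist$, and write $\gamma^*=\gamma^*(\sdist)$. If $\gamma(f)\le\max\{\varepsilon,\gamma^*\}$, then Proposition~\ref{prop:upper} gives $\Lambda(f)\le(\Lambda(f)-2\varepsilon)_++\varepsilon$, which forces $\Lambda(f)\le\varepsilon$. Otherwise, minimality of $\gamma(f)$ gives $(\Lambda(f)-2\varepsilon)_+=\beta(\gamma(f))\le\beta(\gamma^*)$. In both cases $\Lambda(f)\le\beta(\gamma^*)+2\varepsilon$. Letting $\varepsilon\to0$ gives $\poa^{\rm net}_{\rm trip}\le1/(1-\beta(\gamma^*))$.

For the lower bound, we may assume $\beta(\gamma^*)>0$. Take $\gamma>\gamma^*$ with $\beta(\gamma)>0$. Then $\gamma<d$ and $\gamma$ is not admissible. So for some $s\in\sdist$ and some $z$, the value $\sigma=s(z)$ satisfies
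\[
z(\gamma-\sigma)>\beta(\gamma)(1-z)(1+\sigma).
\]
Choose $\ell$ and $y<g_0$ for which the ratio in~\eqref{eq:beta}, with $f=g_0$, equals some $\beta'\in(0,\beta(\gamma)]$. Set $r'=y$, $r=(g_0-y)/z$, and $b=(1+\sigma)\ell(g_0)$. Then
\begin{align*}
C(g_0)-C(y)&=\ell(g_0)\big[\beta'g_0+(\gamma-\sigma)zr\big]\\
&\ge\beta'\ell(g_0)\big[g_0+(1-z)(1+\sigma)r\big]=\beta'C(g_0).
\end{align*}
By Lemma~\ref{lem:lower}, every toll has loss at least $\beta'$ for this network and population. Letting $\beta'\to\beta(\gamma)$ and then $\gamma\downarrow\gamma^*$ gives $\poa^{\rm full}_{\rm trip}\ge1/(1-\beta(\gamma^*))$.
\end{proof}

For the two kinds of prior knowledge studied in~\cite{FBM19}, the formula has a closed form.

\begin{corollary}\label{cor:affine}
Let $\FF$ be the affine class, let $0<\SL<\bar s<\SU$, and put $\sigma=\min\{1,\kappa\SL\}$. If $\sdist$ contains exactly the distributions with values in $[\SL,\SU]$, then $\beta(\gamma^*)=(1-\sigma)^2/4$. If they are also required to have mean $\bar s$, then with $R=(\SU-\bar s)/(\SU-\SL)$,
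\[
\beta(\gamma^*)=\max\left\{\frac{(1-\kappa\bar s)_+}{2},\ \frac{1-\sigma}{1+\sqrt{1+(1-\sigma^2)(1-R)/R}}\right\}^2.
\]
\end{corollary}
\begin{proof}
If $\SL\ge1$, then $\gamma^*=1$ and both formulas give $0$. So let $\SL<1$. Without the mean, $\gamma=\SL$ is admissible, and $z=1$ with $s\equiv\SL$ rules out larger values.

With the mean, the least possible value of $s(z)$ is $v=\max\{\SL,\ \SU-(\SU-\bar s)/z\}$, attained by a distribution with at most two values. The conditions~\eqref{eq:adm} for $z<R$ follow from the one at $z=R$. For $z\ge R$ they read
\[
(\SU-\bar s)(\gamma-v)\le\beta(\gamma)(\bar s-v)(1+v),\qquad v\in[\SL,\bar s].
\]
The right side is concave in $v$ and the left side is affine, so only the endpoints matter. They give $\gamma\le\bar s$ and $4R(\gamma-\SL)\le(1-\gamma)^2(1-R)(1+\SL)$. Solving for $(1-\gamma)/2$ gives the formula.
\end{proof}

The first formula is the known bound for homogeneous users~\cite{BSS,FBM22}. When $\kappa\bar s\ge1$ and $\SL\to0$, the second gives price of anarchy $(1+\sqrt R)^2/(1+2\sqrt R)$. This is the bound for the Stackelberg strategy SCALE when a fraction $R$ of the traffic is uncontrolled~\cite{KK09,BHS}.

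\subsection{Network-aware, series-parallel networks}
On series-parallel networks, link tolls suffice. For a feasible flow $y$ and $\delta>0$, the \emph{threshold toll at $y$} is
\begin{equation}\label{eq:threshold}
\tau_e(f_e)=\kappa\,\ell_e(f_e)\min\big\{1,\ (f_e-y_e)_+/\delta\big\}.
\end{equation}

\begin{theorem}\label{thm:link}
For every set $\sdist$ of distributions,
\[
\poa^{\rm net}_{\rm link}(\gsp,\sdist)=\poa^{\rm full}_{\rm link}(\gsp,\sdist)=\poa^{\rm full}_{\rm trip}(\gsp,\sdist)=\frac1{1-\eta(\sdist)},
\]
and two-link networks approach the supremum. Moreover, for each $G\in\gsp$ and $\varepsilon>0$ there is a $\delta>0$, depending only on $G$ and $\varepsilon$, with the following property. Under the threshold toll at $\fopt$, for every $\sdist$ and every $s\in\sdist$, every Nash flow satisfies $\Lambda(f)\le\eta(\sdist)+\varepsilon$.
\end{theorem}

The main step moves the heterogeneity from the users to the links. We give each link its own sensitivity $t_e$, so that the Nash flow is an equilibrium for the common costs $\ell_e+t_e\tau_e$. We then compare the $t_e$ with the points $u_j$ of Lemma~\ref{lem:hinge}.

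\begin{lemma}\label{lem:sp}
Let $H$ be a series-parallel graph with numbers $\ell_e,\tau_e\ge0$ on its links. Let $\phi(u)=\min_P\sum_{e\in P}(\ell_e+u\tau_e)$, and let $S\ge0$. There are $t_e\in[0,S]$ such that:
\begin{enumerate}
\item[(i)] $\sum_{e\in P}(\ell_e+\min\{u,t_e\}\tau_e)\ge\phi(u)$ for every path $P$ and every $u\in[0,S]$;
\item[(ii)] if $P$ attains $\phi(v)$ for some $v\in[0,S]$, then $t_e\ge v$ for all $e\in P$, and $\sum_{e\in P}(\ell_e+t_e\tau_e)=\phi(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $H$. For a single link, take $t_e=S$. For a series composition, apply the claim to both parts with the same $S$. Here $\phi=\phi_1+\phi_2$, and a path attains $\phi(v)$ exactly when its two parts attain $\phi_1(v)$ and $\phi_2(v)$.

For a parallel composition, $\phi=\min\{\phi_1,\phi_2\}$, and we treat each part $k$ separately. If $\phi_k(0)>\phi(S)$, set $t_e=0$ on that part. Its paths satisfy (i), and (ii) applies to none of them.

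Otherwise, let $S_k$ be the largest $u\in[0,S]$ with $\phi_k(u)\le\phi(S)$. Since $\phi_k$ is continuous and $\phi_k(S)\ge\phi(S)$, we have $\phi_k(S_k)=\phi(S)$. Apply the claim to part $k$ with $S_k$. For $u\le S_k$, the sum in (i) is at least $\phi_k(u)\ge\phi(u)$. For $u>S_k$, it is at least $\phi_k(S_k)=\phi(S)\ge\phi(u)$. If a path in part $k$ attains $\phi(v)$, then $\phi_k(v)=\phi(v)\le\phi(S)$. Thus $v\le S_k$, and (ii) follows by induction.
\end{proof}

Apply the lemma to a Nash flow $f$ under a link toll, with $S=s(1)$, and put $p_e=\ell_e+t_e\tau_e$. Every path has $p$-cost at least $\phi(S)$, with equality on each user's path. Hence
\begin{equation}\label{eq:vi}
\sum_ep_e(f_e-y_e)\le0\qquad\text{for every feasible flow }y.
\end{equation}

\begin{lemma}\label{lem:convex}
For $G\in\gsp$, $s\in\sdist$, and a Nash flow $f$ under any link toll, these numbers $t_e$ satisfy
\[
\sum_ef_e\tau_e\,\beta(t_e)\le\eta(\sdist)\,\LL(f).
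\]
\end{lemma}
\begin{proof}
Fix a user $x$ with path $P$. Let $\nu$ be the measure with mass $\tau_e$ at $t_e$ for each $e\in P$. Let $\nu'$ have mass $w_j\theta_j(x)$ at $u_j$ for each $j$. By Lemmas~\ref{lem:hinge} and~\ref{lem:sp}(ii), both are supported in $[s(x),S]$, have total mass $\tau_P$, and have first moment $\phi(S)-\ell_P$. For $u\in[s(x),S]$, subtracting (i) from (ii) in Lemma~\ref{lem:sp} gives
\[
\int(t-u)_+\,d\nu\le\phi(S)-\phi(u)=\sum_jw_j(u_j-u)_+=\int(t-u)_+\,d\nu'.
\]
On the finitely many atoms of $\nu$ and $\nu'$, the convex function $\beta$ agrees with an affine function plus a nonnegative combination of such functions $(t-u)_+$. Therefore $\int\beta\,d\nu\le\int\beta\,d\nu'$. Integrating over the users, with $r$ the demand,
\[
\sum_ef_e\tau_e\beta(t_e)\le r\sum_jw_jm_j\beta(u_j).
\]
If $m_j>0$, then $s(m_j)\le u_j$, so~\eqref{eq:eta} gives $m_j\beta(u_j)\le\eta(\sdist)\,(1+(1-m_j)u_j)$. The same is trivially true if $m_j=0$. Finally, $r\sum_jw_j(1+(1-m_j)u_j)\le r\bar\ell=\LL(f)$ by Lemma~\ref{lem:hinge}(a) and (c).
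\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
Let $f$ be a Nash flow under the threshold toll at $y=\fopt$. Put $\omega_e=(y_e+\delta)\ell_e(y_e+\delta)-y_e\ell_e(y_e)$. On every link,
\[
f_e\ell_e(f_e)-y_e\ell_e(y_e)\le p_e(f_e-y_e)+f_e\tau_e\beta(t_e)+\omega_e.
\]
Indeed, if $f_e\le y_e$, then $\tau_e=0$ and $\ell_e(y_e)\ge\ell_e(f_e)=p_e$. If $y_e<f_e<y_e+\delta$, the left side is at most $\omega_e$. If $f_e\ge y_e+\delta$, then $\tau_e=\ell_e(f_e)$, and~\eqref{eq:betaineq} applies with $\gamma=t_e$.

Summing and using~\eqref{eq:vi} and Lemma~\ref{lem:convex} gives $\Lambda(f)\le\eta(\sdist)+\sum_e\omega_e/\Lopt$. The last term depends only on $G$ and $\delta$, and tends to zero with $\delta$.

For the lower bound, take $s\in\sdist$ and $z$ such that $\sigma=s(z)$ has $\beta(\sigma)>0$. If there are none, then $\eta=0$ and there is nothing to prove. Choose $\ell$ and $y<g_0$ for which the ratio in~\eqref{eq:beta}, with $\gamma=\sigma$ and $f=g_0$, equals some $\beta'>0$. Apply Lemma~\ref{lem:lower} with $r'=0$ and $r=g_0/z$. After contracting the zero-latency link, this is a two-link network, and
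\[
C(g_0)-C(y)=\beta'g_0\ell(g_0),\qquad C(g_0)=g_0\ell(g_0)\,\frac{1+(1-z)\sigma}{z}.
\]
So every trip toll has loss at least $z\beta'/(1+(1-z)\sigma)$. Taking suprema gives $\poa^{\rm full}_{\rm trip}\ge1/(1-\eta)$. Since $\poa^{\rm full}_{\rm trip}\le\poa^{\rm full}_{\rm link}\le\poa^{\rm net}_{\rm link}$, the theorem follows.
\end{proof}

Series-parallel graphs are exactly the acyclic two-terminal graphs to which this two-link bound always extends.

\begin{proposition}\label{prop:wheat}
Let $\FF$ be the affine class, and let $H$ be an acyclic graph with one source and one sink that is not series-parallel. There are latencies on $H$ and a distribution $s$ such that, with unit demand from source to sink, every Nash flow under every trip toll has loss greater than $\eta(\{s\})$.
\end{proposition}
\begin{proof}
Let $s=0.01$ on $(0,0.1]$ and $s=1$ elsewhere, so that $\eta(\{s\})<1/40$. First consider the Wheatstone graph. Give links $(1,2)$ and $(3,4)$ latency $f$, links $(1,3)$ and $(2,4)$ latency $2/3$, and link $(2,3)$ latency $0$. Let $y$ be the load on $(2,3)$. Then $f_{12}+f_{34}=1+y$, and
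\[
\LL=\frac76+\frac y3+\frac{y^2}2+2\Big(f_{34}-\frac{1+y}2\Big)^2,\qquad\Lopt=\frac76.
\]
If $y\ge0.1$, then $\LL-\Lopt\ge1/30$. Otherwise some user with sensitivity $0.01$ takes an outer path, which by symmetry we take to be $1,2,4$. Then $f_{12}+2/3\le1.01(f_{12}+f_{34})$, so $f_{34}>0.65$. Hence $\LL-\Lopt\ge y/3+2(0.15-y/2)^2\ge0.045$. In both cases $\Lambda\ge1/36$.

Every graph $H$ as in the statement contains a subdivision of the Wheatstone graph~\cite{Duf,VTL}. Place each of the five latencies on one link of the corresponding subdivided path. Give latency $0$ to the rest of the subdivision and to two paths joining it to the source and the sink. Give latency $5$ to all other links. Every user has a path of cost at most $4$, so those links are unused and the same bound holds.
\end{proof}

\subsection{Network-aware, a fixed network}
Theorems~\ref{thm:trip} and~\ref{thm:link} compare worst cases over networks. When the designer knows an interval of sensitivities, the comparison holds for each network separately.

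\begin{theorem}\label{thm:fixed}
Suppose that $\sdist$ contains the constant distribution $\SL>0$, and that all its members take values at least $\SL$. For every $G\in\gee$, with $\tau$ ranging over trip tolls,
\[
\inf_\tau\sup_{s\in\sdist}\poa(G,s,\tau)=\sup_{s\in\sdist}\inf_\tau\poa(G,s,\tau)=\inf_\tau\poa(G,\SL,\tau).
\]
For every $G\in\gsp$, the same holds with $\tau$ ranging over link tolls, and threshold tolls approach the leftmost infimum.
\end{theorem}
\begin{proof}
Each of the three quantities is at least the next. So fix a toll $\hat\tau$. It suffices to build tolls whose guarantee over all of $\sdist$ is, in the limit, at most $\poa(G,\SL,\hat\tau)$.

\emph{Trip tolls.} Let $q_P(f)=\ell_P(f)+\SL\hat\tau_P(f)$ and $q_i^*=\min_{P\in\mathcal P_i}q_P$. Charge $\tau_P=\min\{\ell_P,(q_P-q_i^*)/\delta\}$. In a Nash flow, an uncapped user has $q_P-q_i^*\le\delta\ell_P$. A capped user with sensitivity $v\ge\SL$ could switch to a toll-free path $Q$ attaining $q_i^*$, so
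\[
q_P\le(1+v)\ell_P\le\ell_Q\le q_i^*.
\]
Hence the Nash flows of all populations in $\sdist$ lie in the compact set
\[
K_\delta=\Big\{f\text{ feasible}:\ \sum_i\sum_{P\in\mathcal P_i}f_P\big(q_P(f)-q_i^*(f)\big)\le\delta\LL(f)\Big\}.
\]
As $\delta\downarrow0$, these sets decrease to $K_0$, the set of Nash flows of $(G,\SL,\hat\tau)$. By compactness, $\max_{K_\delta}\LL\to\max_{K_0}\LL$.

\emph{Link tolls.} Let $y$ be a Nash flow of $(G,\SL,\hat\tau)$. Put $\hat p_e=\ell_e(y_e)+\SL\hat\tau_e(y_e)$, which lies between $\ell_e(y_e)$ and $(1+\SL)\ell_e(y_e)$. Charge the threshold toll at $y$, and let $f$ be a Nash flow for some $s\in\sdist$, with $p_e$ as in~\eqref{eq:vi}. Since $y$ uses only $\hat p$-shortest paths, \eqref{eq:vi} gives
\[
\sum_e(p_e-\hat p_e)(f_e-y_e)\le0.
\]
We always have $p_e\ge\ell_e(f_e)$, with equality if $f_e\le y_e$. If $f_e\ge y_e+\delta$, then link $e$ is used, so $t_e\ge\SL$ and $p_e\ge(1+\SL)\ell_e(f_e)$. In all cases,
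\[
(p_e-\hat p_e)(f_e-y_e)\ge\big(\ell_e(f_e)-\ell_e(y_e)\big)(f_e-y_e)-\delta\SL\ell_e(y_e).
\]
The products on the right are nonnegative, so each is $O(\delta)$. The latencies are Lipschitz on bounded intervals, so $|\ell_e(f_e)-\ell_e(y_e)|=O(\sqrt\delta)$, with a constant independent of $s$. Finally, $\ell_e(f_e)(f_e-y_e)\le p_e(f_e-y_e)$ on every link. By~\eqref{eq:vi},
\[
\LL(f)\le\sum_e\ell_e(f_e)y_e\le\LL(y)+O(\sqrt\delta).\qedhere
\]
\end{proof}

\subsection{Network-agnostic, population-aware}
Finally, we give the designer the entire sensitivity distribution and withhold the network.

\begin{theorem}\label{thm:pop}
For every set $\sdist$ of distributions,
\[
\poa^{\rm pop}(\gee,\sdist)\ge\poa^{\rm net}_{\rm trip}(\gee,\sdist)\qquad\text{and}\qquad
\poa^{\rm pop}(\gsp,\sdist)\ge\poa^{\rm net}_{\rm link}(\gsp,\sdist).
\]
For the affine class, $\poa^{\rm pop}(\gee,\sdist)>1$ whenever $\sdist$ contains a nonconstant distribution, whereas $\poa^{\rm net}_{\rm trip}(\gee,\sdist)=1$ whenever all sensitivities are at least $1/\kappa$.
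\end{theorem}
\begin{proof}
The lower bounds in Theorems~\ref{thm:trip} and~\ref{thm:link} use one distribution for all pairs and apply to every trip toll. This gives the two inequalities. The last claim is Theorem~\ref{thm:trip} with $\gamma^*=1$.

Now let $s\in\sdist$ be nonconstant. There are $0<v_1<v_2$ and $\zeta>0$ such that each of the sets $\{s\le v_1\}$ and $\{s\ge v_2\}$ has measure at least $\zeta$. Choose $q\in(1/2,1)$ so close to $1$ that
\begin{equation}\label{eq:q}
\frac{2q-1}{v_1}-\frac{2q-q^2}{v_2}>1-q^2,
\end{equation}
and put $\xi=\min\{\zeta,1-q\}$. We show that every network-agnostic mechanism has loss at least $\xi^2/5$ on some network.

The network $G(a,b)$ sends unit demand over two disjoint paths of two links each. The upper path has latencies $af$ and $0$, and the lower path has latencies $b$ and $0$. Let $A(a)\in[0,a]$ and $B(b)$ be the tolls on these paths when all loads equal $1$. Assign each user to a best path under these values. Then add, for each link, a demand between its endpoints that brings its load to exactly $1$. The added users have only one path, so this is a Nash flow, and its total latency is $a+b$.

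Let $a_j=q^{2j}$ and $b_j=2q^{2j+1}$. Suppose that for all $j\ge0$,
\begin{equation}\label{eq:two}
a_j+v_1A(a_j)\ge b_j+v_1B(b_j)\quad\text{and}\quad a_{j+1}+v_2A(a_{j+1})\le b_j+v_2B(b_j).
\end{equation}
Eliminating $B(b_j)$ and using~\eqref{eq:q} gives $A(a_j)-A(a_{j+1})>q^{2j}(1-q^2)$. Summing over $j$ yields $A(1)>1$, contrary to the cap. So one of the inequalities~\eqref{eq:two} fails for some $j$.

If the first fails, take $(a,b)=(a_j,b_j)$. Since $a<b$, all users with sensitivity at most $v_1$ take the upper path. Moving mass $\xi$ to the lower path saves $(2a-b)\xi-a\xi^2\ge a\xi^2$.

If the second fails, take $(a,b)=(a_{j+1},b_j)$. Since $a<b$, all users with sensitivity at least $v_2$ take the lower path. Moving mass $\xi$ to the upper path saves $(b-2a)\xi-a\xi^2\ge a\xi^2$.

In both cases $a+b\le5a$, so the loss is at least $\xi^2/5$.
\end{proof}

\section{Conclusion}
Ferguson, Brown, and Marden concluded from two-link examples that the network is the more valuable thing to know. Under proportional caps, a stronger statement holds for trip tolls on all networks and for link tolls on series-parallel networks: once the network is known, no information about the population improves the worst-case guarantee of the best toll.

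Two questions remain open. We do not know whether population information has worst-case value for link tolls on general networks. We have also studied only equilibria, and the behavior of day-to-day learning under such steep tolls needs a separate analysis.

\end{document}
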